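# Sniffer-Channel Assignment with Bounded Overlap: In Large Networks the Worst-Case Regret Grows with Base Four

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast $p$ sniffers can learn their best assignment to $K$ channels when each user is heard by at most $D\ge2$ sniffers. Activity is IID over time and may be dependent within a slot. The feedback shows which sniffers hear the same user, but does not link users across slots. We give a policy with sampling regret $O(Kp^24^DD^{-3}\Delta^{-1}\log n)$, up to an additive instance-dependent constant, and $O(\log\log n)$ expected switches. Here $n$ is time and $\Delta$ is the margin of the unique best assignment. Our main result is a lower bound for small $\Delta$, built from Reed–Solomon codes. It matches this sampling regret within a universal constant when $K\ge9^D$ and $p\ge4DK^2$. For every $K\ge2$ and all sufficiently large $p$, it matches within a factor $\exp(O(\sqrt{D\log D}))$. Thus, in large networks, the worst-case cost of overlap has exponential base exactly four, although a user contributes fewer than $2^D$ inclusion–exclusion terms.**

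***Index Terms*—Network monitoring, sequential learning, regret lower bounds, inclusion–exclusion.**

## I. Introduction

Sniffers that monitor a wireless network often have overlapping reception ranges. A transmission captured by several of them counts only once. A good channel assignment therefore depends both on how busy the channels are and on how the observations overlap, and an operator may have to learn both while monitoring.

Le, Szepesvári and Zheng [1] express the payoff of an assignment by inclusion–exclusion, with one parameter for each channel and each nonempty set of sniffers. Their sampling regret bound is logarithmic in time, and their switching regret bound is doubly logarithmic. The coefficient of the logarithm contains the number of parameters, $K(2^p-1)$, and the square of the number of terms in a payoff. The square appears because the errors of all terms are added without regard to sign.

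In a large network, a user is heard by only a few sniffers, say at most $D$, and affects at most $2^D-1$ terms. These terms alternate in sign and sum to zero or one. One might therefore expect their errors to cancel, leaving a cost of $2^D$ or less. We show that in the worst case the squaring is unavoidable for every policy.

Let $\Lambda(p,K,D)$ be the best coefficient of $\Delta^{-1}\log n$ that a policy can guarantee under the feedback used by the policy of [1]. For $K\ge2$ and $2\le D\le p$ we prove the following.

- *Upper bound:* $\Lambda=O(Kp^24^D/D^3)$, and this is achieved with $O(\log\log n)$ expected switches.
- *Exact order with many channels:* $\Lambda=\Theta(Kp^24^D/D^3)$ if $K\ge9^D$ and $p\ge4DK^2$.
- *Exact base with any number of channels:* $\Lambda=Kp^24^{D-O(\sqrt{D\log D})}$ once $p$ is large enough in terms of $K$ and $D$. Polynomially many sniffers already force base $4-\epsilon$.

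The lower bound makes the competitive assignments the words of a code. One of them is improved by moving exponentially many high-order parameters at once. The change is invisible to all its competitors, and it is hard to detect even from that assignment itself.

Section II reviews earlier work and Section III defines the model. Section IV gives the lower bound and Section V the policy. Section VI lists what remains open. Detailed proofs are in the appendices.

## II. Related Work

Chhetri *et al.* [2] showed that sniffer-channel assignment is NP-hard when the activity statistics are known. Arora *et al.* [3] introduced the learning problem and its linear parametrization, and [1] added switching costs. Efficient approximate learning was studied in [4]. We compare with the exact optimum and do not restrict computation.

The parametrization makes the problem a combinatorial semi-bandit. The bound of Kveton *et al.* [5] is proportional to the number of components times the size of an action, which is of order $Kp^{2D}$ for fixed $D$. Degenne and Perchet [6] and Perrault *et al.* [7] take correlations into account. The strongest earlier upper bound that we know for our setting follows from [7, Theorem 2]. For small gaps it gives the coefficient $O(Kp^24^D\log^2p)$, as explained in Section V. Our policy saves a factor $D^3\log^2p$ and controls switching. The lower bounds of [5]–[7] choose their own action sets and outcome distributions, so they do not decide whether inclusion–exclusion errors can be made to cancel.

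The closest lower bound is due to Simchowitz *et al.* [8]. In a bandit whose payoff is the maximum of the selected variables, they plant a dependence that only one subset can see. It alters a single inclusion–exclusion term, and overlap is not bounded. We borrow the idea of planting. Here the planted change must alter exponentially many terms, and the traffic itself must make every other revealing assignment expensive.

Several other ingredients are known. Set systems with equal low-order intersections were studied by Linial and Nisan [9]. The threshold property of polynomials that we use underlies Shamir's secret sharing [10]. Amplification by perfectly correlated copies appears in [5], and our change of measure follows [11], [12]. Our policy uses the estimate-then-verify pattern of [13], [14], the squaring of horizons from [15], and an optimal-design argument in the style of [16].

## III. Problem Formulation

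### A. Monitoring with bounded overlap

Let $K\ge2$ and $2\le D\le p$, and write $[p]=\{1,\dots,p\}$. We identify a user with its channel and the set of sniffers in its range. As in [1], a sniffer hears at most one user at a time on a channel. The active users on a channel thus form a *packing*: a family of disjoint nonempty sets of sniffers, each of size at most $D$.

An *instance* $\nu$ is a distribution on $K$-tuples $(\omega_1,\dots,\omega_K)$ of packings. Each slot uses an independent draw from $\nu$. An *arm* is an assignment $a\in[K]^p$, and $S_k(a)$ is the set of sniffers it puts on channel $k$. The *trace* of a packing $\omega$ on a set $S$ is
$$\omega|_S=\{B\cap S:B\in\omega\}\setminus\{\emptyset\}.$$
Playing $a$ reveals $\omega_k|_{S_k(a)}$ for every $k$. The payoff is the total number of sets in these traces, which is the number of distinct users heard. Its mean is $f(a)\in[0,p]$.

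This feedback is equivalent to the observation vector in [1, Eq. (2)]. It carries no identifiers that persist from slot to slot, and our lower bound relies on this.

### B. Linear parametrization and spanners

A *component* is a pair $i=(k,T)$ with $k\in[K]$, $T\subseteq[p]$ and $1\le|T|\le D$. There are $M=K\sum_{s=1}^D\binom ps$ components. Let $Y_{k,T}$ indicate that some $B\in\omega_k$ contains $T$, and put $\theta_i=\mathbb EY_i$. Arm $a$ observes the components in $\mathcal M_a=\{(k,T):T\subseteq S_k(a)\}$. By inclusion–exclusion,
$$f(a)=\sum_i\phi_{a,i}\theta_i,\qquad \phi_{a,(k,T)}=(-1)^{|T|-1}\,\mathbb I\{(k,T)\in\mathcal M_a\}.$$
The $K$ *spanner arms* put all sniffers on one channel. Together they observe every component.

Set $b=p2^D/D$. Since $2^s/s$ is nondecreasing on the positive integers, every outcome satisfies
$$\sum_{i\in\mathcal M_a}Y_i\le b\quad\text{for all }a,\qquad \sum_iY_i\le Kb.\tag{1}$$

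### C. Regret

For an instance with a unique optimal arm $a^*$, put $\Delta_a=f(a^*)-f(a)$ and $\Delta=\min_{a\ne a^*}\Delta_a$. If a policy plays $a_1,a_2,\dots$, its sampling and switching regrets are
$$R_n=\mathbb E\sum_{t\le n}\Delta_{a_t},\qquad SW_n=C_{sw}\,\mathbb E\sum_{t<n}\mathbb I\{a_t\ne a_{t+1}\},$$
where $C_{sw}$ is the cost of one switch.

A policy is *consistent* if $R_n=o(n^c)$ for every $c>0$ on every such instance. We define $\Lambda(p,K,D)$ as the infimum of the numbers $\Lambda$ for which some policy satisfies
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le\frac{\Lambda}{\Delta}$$
on every such instance. Logarithms are natural unless a base is shown.

## IV. A Lower Bound from Reed–Solomon Codes

Fix integers $d\ge2$ and $r\ge1$ and a prime $q$ such that
$$L:=dr\le D,\qquad q\ge\max\{K,9^d,D^2\},\qquad p\ge Dq^2.\tag{2}$$

### A. The code

Let $m-1$ be the odd number among $\lfloor(d-1)/2\rfloor$ and $\lfloor(d-1)/2\rfloor+1$. Then $m$ is even and $2\le m\le d$. The coefficient $\binom{d-1}{m-1}$ is at least half the central one, and the central one is at least $2^{d-1}/(2\sqrt d)$. Hence
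$$\beta:=\binom{d-1}{m-1}\ge\frac{2^d}{8\sqrt d}.\tag{3}$$

Choose distinct $x_1,\dots,x_d\in\mathbb F_q$ with the following property.

(G) For each $T\subset[d]$ of size $m-1$, the values $\prod_{t\in T}(x_l-x_t)$, $l\notin T$, are distinct.

These requirements say that certain nonzero polynomials in $x_1,\dots,x_d$ do not vanish. Their degrees sum to at most $d^32^d<9^d\le q$, so such a choice exists.

Let $\mathcal C_0\subseteq\mathbb F_q^d$ consist of the evaluations at these points of the polynomials of degree less than $m$. Any $m$ coordinates of a uniform word of $\mathcal C_0$ are independent and uniform, and they determine the word. Put $\mathcal C=\mathcal C_0^r\subseteq\mathbb F_q^L$, and call the $r$ groups of $d$ coordinates *segments*. The code $\mathcal C$ has $q^{mr}$ words and contains the constant vectors.

### B. Traffic on one channel

Let $h=\lfloor p/(Lq)\rfloor\ge q$, and identify $W=[h]\times[L]\times\mathbb F_q$ with a subset of the sniffers. The point $(w,l,y)$ lies in *copy* $w$ and *row* $(w,l)$. For $z\in\mathcal C$, put
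$$S_z=\{(w,l,z_l):w\in[h],\ l\in[L]\}.$$
For $T\subseteq[L]$, the packing $\omega(z,T)$ contains, in each copy $w$, the set $\{(w,l,z_l):l\in T\}$ if it is nonempty, and the singletons $\{(w,l,z_l)\}$ for $l\notin T$.

For a small $\eta>0$, let $P$ be the following mixture of packings of $W$.

- *Row traffic, with probability $3/4$:* Every row is partitioned uniformly at random into $\lfloor q/L\rfloor$ sets of size $L$ and leftover singletons.
- *Code traffic, with probability $1/8$:* One uniform $Z\in\mathcal C$ is drawn. The users are $\{(w,l,Z_l+c):l\in[L]\}$ for all $w\in[h]$ and $c\in\mathbb F_q$.
- *Link traffic, with probability $\eta$:* There is one user $\{(w,l,y),(w',l,y')\}$, chosen uniformly subject to $w\ne w'$ and $y\ne y'$.
- *Signal traffic, with probability $\eta$:* The packing is $\omega(z,T)$ for a uniform pair $(z,T)$.

With the remaining probability the packing is empty.

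### C. The network

Choose nonzero $g_1,\dots,g_h\in\mathbb F_q$ so that every nonzero value occurs. For $k<K$, define a permutation of $W$ by
$$\psi_k(w,l,y)=(w,l,y+kg_w).$$
Put $\tau=(L-1)/q$ and $\gamma=7/8-\tau/4$.

Any distribution $P'$ on packings of $W$ defines an instance $\nu(P')$ as follows. One packing $\omega\sim P'$ is drawn, and each channel $k<K$ carries $\psi_k(\omega)$. Independently, channel $K$ carries all $p$ singletons with probability $\gamma$ and is otherwise silent.

For $z\in\mathcal C$, the sets $\psi_k(S_z)$, $k<K$, are disjoint because $(k-k')g_w\ne0$ for $k\ne k'$. The *code arm* $a_z$ puts $\psi_k(S_z)$ on channel $k$ for each $k<K$, and all other sniffers on channel $K$.

### D. The hidden perturbation

For $T\subseteq[d]$, let
$$\mu_0(T)=\sum_{T\subseteq U\subseteq[d],\ |U|\ge m}(-1)^{|U|-|T|}.$$
For $T\subseteq[L]$ with parts $T_1,\dots,T_r$ in the segments, let $\mu(T)=\prod_j\mu_0(T_j)$. Define the signed measure
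$$\sigma_z=-\sum_{T\subseteq[L]}\mu(T)\,\delta_{\omega(z,T)},$$
where $\delta_\omega$ is a point mass.

*Example 1:* If $d=3$, $m=2$ and $r=1$, then $\sigma_z$ replaces, in each copy, a user heard by three sniffers with three separate users. An arm that contains all three sniffers gains two users. Any other code arm contains at most one of them and sees no change.

*Theorem 1:* Assume (2). For every sufficiently small $\Delta>0$, there is an instance with a unique optimal arm and gap $\Delta$ on which every consistent policy satisfies
$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ \ge\ \frac{K^2p^2}{6144\,D^2q\,\Delta}\left(\frac{4^d}{128\,d}\right)^r.$$

*Proof.* The full argument is in Appendix A. It shows that the optimal arms of $\nu(P)$ are exactly the code arms. Adding a small multiple of $\sigma_z$ improves $a_z$ and leaves the feedback of all other code arms unchanged. A policy must therefore test the code arms separately, or pay for arms that are much worse. ■

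## V. A Test-based Policy

The policy knows only $p$, $K$ and $D$. Put $\kappa=3p2^D/D^2$.

A *batch* is a fixed finite sequence of arms $(a_t)$ that observes every component. Let $N_i$ count its slots with $i\in\mathcal M_{a_t}$, and define
$$X_t(a)=\sum_{i\in\mathcal M_{a_t}}\frac{\phi_{a,i}Y_i(t)}{N_i}.$$
Then $\sum_tX_t(a)$ is the componentwise-average estimate of [1], and its mean is $f(a)$.

Given numbers $v_i\ge0$ and $c_a>0$, an *allocation* is a vector $(x_a)\ge0$ with at most $M+1$ nonzero entries such that
$$\sum_ac_ax_a=\sum_iv_i,\qquad \sum_{i\in\mathcal M_a:\,v_i>0}\frac{v_i}{x(i)}\le c_a\quad\text{for all }a.\tag{4}$$
Here $x(i)=\sum_{a:i\in\mathcal M_a}x_a$. Lemma 9 shows that allocations exist.

The policy runs in epochs $j=1,2,\dots$, each using only its own data. With $\lambda=2^j$, epoch $j$ has three steps.

1. *Estimate.* Play each spanner arm $j^2$ times in a row. Compute the averages $\hat\theta_i$, an empirically best arm $\hat a$, the empirical gaps $\hat\Delta_a$ for $a\ne\hat a$, and their minimum $\hat\Delta$. If $\hat\Delta<1/j$, end the epoch. Otherwise set $\hat\Delta_{\hat a}=\hat\Delta$.
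2. *Test.* Take an allocation for $v_i=512\kappa\lambda\hat\theta_i$ and $c_a=\hat\Delta_a^2$. Play each arm $a$ for $\lceil x_a\rceil$ consecutive slots, and each spanner arm for a further $\lceil32b\lambda/\hat\Delta\rceil$ consecutive slots. On this batch compute
$$\xi_t(a)=\frac{8\lambda}{\hat\Delta_a}\big(X_t(\hat a)-X_t(a)\big).$$
Accept if $\sum_t(\xi_t(a)-\xi_t(a)^2)\ge2\lambda$ for every $a\ne\hat a$.
3. *Exploit.* If the test accepts, play $\hat a$ for $\lceil e^\lambda\rceil$ slots.

*Theorem 2:* There is a universal constant $C$ with the following property. For every instance $\nu$ with a unique optimal arm there is a finite $C_\nu$ such that, for all $n\ge3$,
$$R_n\le C\,\frac{Kp^24^D}{D^3}\cdot\frac{\log n}{\Delta}+C_\nu,\qquad SW_n\le C_{sw}\big((M+2K+2)\log_2\log n+C_\nu\big).$$

*Proof.* See Appendices B and C. The main observation is that $1/N_{k,T}$ is nondecreasing in $T$, which forces some cancellation in each user's alternating sum. ■

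For comparison, let $\Sigma$ be the covariance matrix of the signed components $(-1)^{|T|-1}Y_{k,T}$. The coefficient in [7, Theorem 2] is of order
$$\log^2\!\big(1+\max_a|\mathcal M_a|\big)\sum_i\max_{a:i\in\mathcal M_a}\sum_{i'\in\mathcal M_a}\max\{\Sigma_{ii'},0\}.$$
Since $|\Sigma_{ii'}|\le\mathbb EY_iY_{i'}+\theta_i\theta_{i'}$, inequality (1) bounds the outer sum by $2Kb^2$. This gives the $O(Kp^24^D\log^2p)$ quoted in Section II.

*Corollary 3:* There are universal constants $c,C>0$ such that $\Lambda(p,K,D)\le CKp^24^D/D^3$ and the following hold.

(a) If $K\ge9^D$ and $p\ge4DK^2$, then $\Lambda\ge cKp^24^D/D^3$.

(b) If $K\ge2$ and $p\ge K^24^{C\sqrt{D\log D}}$, then $\Lambda\ge Kp^24^{D-C\sqrt{D\log D}}$.

(c) For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that $\Lambda\ge c_\epsilon Kp^2(4-\epsilon)^D$ whenever $K\ge2$ and $p\ge C_\epsilon K^2D^5$.

*Proof.* The upper bound is Theorem 2. Any policy in the definition of $\Lambda$ is consistent, so Theorem 1 applies to it. Take $r=\lfloor D/d\rfloor$, and use Bertrand's postulate to choose $q\le2\max\{K,9^d,D^2\}$ in (2).

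For (a), take $d=D$, so that $q\le2K$.

For (b), take $d=\lceil\sqrt{D\log D}\rceil$, which lies in $[2,D]$. Each of $q/K$, $4^{D-dr}$ and $(128d)^r$ is then at most $\exp(O(\sqrt{D\log D}))$.

For (c), fix $d_\epsilon\ge2$ with $4^{d_\epsilon}/(128d_\epsilon)\ge(4-\epsilon/2)^{d_\epsilon}$, and take $d=\min\{D,d_\epsilon\}$. Then $q=O_\epsilon(KD^2)$, and Theorem 1 gives $\Lambda=\Omega_\epsilon(Kp^2D^{-4}(4-\epsilon/2)^D)$. ■

## VI. Conclusion and Future Work

With overlap at most $D$, the coefficient of $\Delta^{-1}\log n$ in the model of [1] can be reduced to $O(Kp^24^D/D^3)$ while keeping doubly logarithmic switching. No bound of the form $Kp^2g(D)$ that holds for all $p$ and $K$ improves this by more than a constant. In large networks, the base four is necessary even with two channels.

For a fixed number of channels, our bounds still differ by $\exp(O(\sqrt{D\log D}))$, and we do not claim tightness when $D$ is comparable to $p$. The hard instances have small gaps, correlated activity and unrestricted reception sets. Independent users and planar reception ranges remain to be studied. We have not optimized $C_\nu$ or the coefficient of $\log\log n$.

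## Appendix A: Proof of Theorem 1

For $S\subseteq W$, let $F(S)$ be the expected number of users of $\omega\sim P$ that meet $S$, and put $H(S)=F(S)-\gamma|S|$.

*Lemma 4:* For sufficiently small $\eta>0$, the maximizers of $H$ are exactly the sets $S_z$, $z\in\mathcal C$.

*Proof.* First let $\eta=0$. Then $H$ is a sum over copies, so consider a single copy. Both row traffic and code traffic partition it. Under either one, the gain from adding a point $v$ to $S$ is the probability that the user containing $v$ misses $S$.

Two points of a row share a row user with probability
$$\frac{\lfloor q/L\rfloor L}{q}\cdot\frac{L-1}{q-1}\ge\frac\tau2.$$
So if $S$ already meets the row of $v$, adding $v$ raises $F$ by at most $7/8-3\tau/8<\gamma$. A maximizer therefore has at most one point in each row.

Two points in different rows share a code user with probability $1/q$. If $S$ has at most one point per row and misses the row of $v$, adding $v$ raises $F$ by at least $7/8-\tau/8>\gamma$. A maximizer thus has exactly one point in each row, and is described by a vector $y\in\mathbb F_q^L$.

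Row traffic contributes equally to all such $y$. Under code traffic, the expected number of users heard is
$$q\Big(1-\prod_{j=1}^ru(y^{(j)})\Big).$$
Here $y^{(j)}$ is segment $j$ of $y$, and $u(y')$ is the probability that a uniform word of $\mathcal C_0$ agrees with $y'$ nowhere. Since $u\ge1-d/q>0$, a maximizer minimizes $u$ in every segment.

Let $A$ be the number of agreements between $y'$ and the uniform word. As $m$ is even,
$$\mathbb I\{A=0\}=\sum_{s=0}^m(-1)^s\binom As-\binom Am\Big(1-\frac mA\Big),$$
where the last term is read as zero for $A<m$. For $s\le m$, the moment $\mathbb E\binom As=\binom dsq^{-s}$ does not depend on $y'$. Moreover,
$$\mathbb E\Big[\binom Am\Big(1-\frac mA\Big)\Big]\le\Big(1-\frac md\Big)\mathbb E\binom Am.$$
Equality holds exactly when every word with at least $m$ agreements equals $y'$. Such a word always exists, and distinct words agree in fewer than $m$ places. So equality holds exactly when $y'\in\mathcal C_0$.

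For $\eta=0$, the maximizers are therefore the sets that choose some $z^w\in\mathcal C$ in each copy $w$. There are finitely many sets $S$. Hence, for small $\eta>0$, the maximizers are those among these sets that hear the most link and signal traffic.

Signal traffic contributes equally to all of them, because $z-z^w$ is uniform on $\mathcal C$ when $z$ is. The link user is heard with probability $2/q$ minus the probability that both its points are chosen. The latter probability is zero exactly when all $z^w$ coincide. ■

Fix such an $\eta$ from now on.

*Lemma 5:* The optimal arms of $\nu(P)$ are exactly the code arms.

*Proof.* Every arm satisfies
$$f(a)\le\gamma p+\sum_{k<K}H\big(\psi_k^{-1}(S_k(a)\cap W)\big)\le\gamma p+(K-1)\max H,$$
and the code arms attain the last value. The first inequality is an equality only if all sniffers outside $W$ use channel $K$. By Lemma 4, the second is an equality only if $S_k(a)\cap W=\psi_k(S_{z^k})$ for some words $z^k\in\mathcal C$.

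These sets are disjoint. Thus $z^k_l-z^{k'}_l\ne(k'-k)g_w$ for all $k\ne k'$, $l$ and $w$. As $w$ varies, the right side takes every nonzero value, so $z^k=z^{k'}$. ■

*Lemma 6:* The measure $\sigma_z$ has total mass zero. For $z'\in\mathcal C\setminus\{z\}$, its image under the map $\omega\mapsto\omega|_{S_{z'}}$ is zero. The integral against $\sigma_z$ of the number of users meeting $S_z$ is $h\beta^r$.

*Proof.* Möbius inversion gives
$$\sum_{T\supseteq U}\mu(T)=\mathbb I\{U\text{ has at least }m\text{ points in every segment}\}.\tag{5}$$
Taking $U=\emptyset$ proves the first claim.

Let $J=\{l:z_l=z'_l\}$. Some segment contains fewer than $m$ points of $J$. The trace of $\omega(z,T)$ on $S_{z'}$ depends only on $T\cap J$. Every function of $T\cap J$ is a linear combination of the indicators $\mathbb I\{U\subseteq T\}$ with $U\subseteq J$. Each of these sums to zero against $\mu$ by (5), which proves the second claim.

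In each copy, $\omega(z,T)$ has $L-|T|+1-\mathbb I\{T=\emptyset\}$ users, all of which meet $S_z$. Since $m\ge2$, (5) gives $\sum_T\mu(T)|T|=0$. The integral is therefore $h\mu(\emptyset)=h\mu_0(\emptyset)^r$. Finally, as $m$ is even,
$$\mu_0(\emptyset)=\sum_{s\ge m}(-1)^s\binom ds=\binom{d-1}{m-1}=\beta.\qquad■$$

Each packing in the support of $\sigma_z$ is its own trace on $S_z$. Let $P^z$ be the law of $\omega|_{S_z}$ under $P$.

*Lemma 7:* Summing over the support of $\sigma_z$,
$$\sum_o\frac{\sigma_z(o)^2}{P^z(o)}\le I:=\frac{24\cdot2^r|\mathcal C|}{q}.$$

*Proof.* From the definition, $|\mu_0(T)|\le2^{d-|T|}$, and $\mu_0(T)=\mathbb I\{T=[d]\}$ whenever $|T|\ge m$.

Under code traffic, the trace on $S_z$ is, in every copy, the partition of $[L]$ into the level sets of $Z'=Z-z$. The word $Z'$ is uniform on $\mathcal C$.

Suppose that $|T|\ge2$ and $\mu(T)\ne0$. Each $T_j$ is then a whole segment or has fewer than $m$ points. Put $e(T)=\sum_j\min\{|T_j|,m\}$. The word $Z'$ vanishes on $T$ with probability $q^{-e(T)}$, and conditionally on this it is uniform on a subspace.

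For distinct $l,l'\notin T$, the functionals $Z'_l$ and $Z'_l-Z'_{l'}$ are nonzero on that subspace. For a difference within a segment with $|T_j|=m-1$, this is property (G). In all other cases it follows from interpolation and the independence of the segments.

There are at most $L^2/2\le q/2$ such functionals, and each vanishes with conditional probability $1/q$. So none vanishes with conditional probability at least $1/2$, and the trace is then $\omega(z,T)$. Adding the $q$ constant vectors to $Z'$ gives $q$ disjoint events with the same probability and the same trace. Code traffic has weight $1/8$, so
$$P^z(\omega(z,T))\ge q^{1-e(T)}/16.$$

The sets with $|T|\le1$ all give the packing of singletons. Its mass under $\sigma_z$ has absolute value at most $2^L+L2^{L-1}\le3^L$. Its probability under $P^z$ is at least $1/16$, since the coordinates of $Z'$ are distinct with probability at least $1-\binom L2/q\ge1/2$.

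The sum in the lemma is thus at most
$$16\Big(9^L+\frac1q\sum_T\mu(T)^2q^{e(T)}\Big)\le16\Big(9^L+\frac{(q^m+5^dq^{m-1})^r}{q}\Big).$$
Now $9^L\le q^r\le q^{mr-1}$ and $5^d\le q$. The right side is therefore at most $16(1+2^r)q^{mr-1}\le I$. ■

We can now prove the theorem. Put $G=(K-1)h\beta^r$ and $\varepsilon=\Delta/G$. Fix $z_0\in\mathcal C$, and consider
$$\nu_0=\nu(P+\varepsilon\sigma_{z_0}),\qquad \nu_z=\nu(P+\varepsilon\sigma_{z_0}+2\varepsilon\sigma_z)\quad(z\ne z_0).$$
Signal traffic gives positive mass to every $\omega(z,T)$. For small $\varepsilon$, the measures in parentheses are therefore probability distributions, and each is at least $P/2$.

By Lemmas 5 and 6, there is a $\Delta_0>0$, independent of $\varepsilon$, such that the following hold for small $\varepsilon$.

- In $\nu_0$, the unique optimal arm is $a_{z_0}$. The other code arms have gap $\Delta$, and all remaining arms have gap at least $\Delta_0>\Delta$.
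- In $\nu_z$, the unique optimal arm is $a_z$.

Let $\mathrm{KL}_z(a)$ be the Kullback–Leibler divergence of the feedback law of $a$ under $\nu_0$ from that under $\nu_z$. The feedback of a code arm $a_{z'}$ is equivalent to $\omega|_{S_{z'}}$ together with an independent coin. Lemma 6 therefore gives $\mathrm{KL}_z(a_{z'})=0$ for $z'\ne z$. Bounding the divergence by the chi-square divergence and using Lemma 7 gives
$$\mathrm{KL}_z(a_z)\le8\varepsilon^2I.$$
By data processing, every arm satisfies $\mathrm{KL}_z(a)\le8\varepsilon^2I'$, where $I'=\max_z\sum_\omega\sigma_z(\omega)^2/P(\omega)$ is finite and independent of $\varepsilon$.

Let $n_a$ be the expected number of plays of $a$ in the first $n$ slots under $\nu_0$, and let $n_\circ$ be the sum of $n_a$ over the non-code arms. Let $E$ be the event that $a_z$ is played more than $n/2$ times. The chain rule and the Bretagnolle–Huber inequality [17, Lemma 15.1 and Theorem 14.2] give
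$$\mathbb P_{\nu_0}(E)+\mathbb P_{\nu_z}(E^c)\ge\tfrac12\exp\Big(-\sum_an_a\mathrm{KL}_z(a)\Big).$$
By consistency and Markov's inequality, the left side is at most $n^{-1+o(1)}$. Hence
$$8\varepsilon^2(In_{a_z}+I'n_\circ)\ge(1-o(1))\log n\qquad(z\ne z_0).$$

Take $\Delta$ so small that $\Delta|\mathcal C|I'/I\le\Delta_0$. Then
$$R_n\ge\Delta\sum_{z\ne z_0}n_{a_z}+\Delta_0n_\circ\ge\frac\Delta I\sum_{z\ne z_0}(In_{a_z}+I'n_\circ).$$
It follows that
$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\frac{(|\mathcal C|-1)G^2}{8I\Delta}\ge\frac{qG^2}{384\cdot2^r\Delta}.$$
Finally, $K-1\ge K/2$ and $h\ge p/(2Dq)$, so $G\ge Kp\beta^r/(4Dq)$. By (3), $\beta^2/2\ge4^d/(128d)$. Substitution proves Theorem 1. ■

## Appendix B: Second-Moment and Allocation Bounds

*Lemma 8:* For every batch and every arm $a$,
$$|X_t(a)|\le\frac b{\min_iN_i},\qquad \sum_t\mathbb EX_t(a)^2\le\kappa\sum_{i\in\mathcal M_a}\frac{\theta_i}{N_i}.$$

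*Proof.* The first bound follows from (1). For the second we use the standard relation between influences and first-level Fourier coefficients of monotone functions [18, Ch. 2].

Fix $t$ and an active user $B\in\omega_k$. Let $B'=B\cap S_k(a)\cap S_k(a_t)$, and suppose that $s=|B'|\ge1$. On subsets of $B'$, put $u(\emptyset)=0$ and $u(T)=1/N_{k,T}$ otherwise. This function is nondecreasing, because a slot that observes a set observes its subsets. The user contributes
$$g=\sum_{T\subseteq B'}(-1)^{|T|-1}u(T)$$
to $X_t(a)$.

For $v\in B'$, let $e_v(T)$ equal $1$ if $v\in T$ and $-1$ otherwise. Pairing $T$ with $T\cup\{v\}$ gives
$$|g|\le\sum_{T\not\ni v}\big(u(T\cup\{v\})-u(T)\big)=\sum_Tu(T)e_v(T).$$
The $s$ functions $e_v$ are orthogonal and have squared norm $2^s$. By Bessel's inequality, $sg^2\le2^s\sum_Tu(T)^2$.

The sets $B'$ are disjoint across all users and channels, so their sizes sum to at most $p$. Also, $2^s/s^2\le3\cdot2^D/D^2$ for $1\le s\le D$. Cauchy–Schwarz over the users now gives
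$$X_t(a)^2\le\Big(\sum s\Big)\Big(\sum\frac{g^2}s\Big)\le\kappa\sum_{i\in\mathcal M_a\cap\mathcal M_{a_t}}\frac{Y_i(t)}{N_i^2}.$$
Take expectations and sum over $t$. Each $i\in\mathcal M_a$ appears $N_i$ times. ■

*Lemma 9:* An allocation satisfying (4) exists for all $v_i\ge0$ and $c_a>0$.

*Proof.* Maximize $\sum_{i:v_i>0}v_i\log x(i)-\sum_ac_ax_a$ over $x\ge0$. This function is upper semicontinuous, is finite for positive $x$, and tends to $-\infty$ as $\|x\|\to\infty$. So a maximizer exists.

The first-order conditions are the inequalities in (4), with equality whenever $x_a>0$. Multiplying them by $x_a$ and summing gives the identity in (4). By Carathéodory's theorem for cones, the $M+1$ numbers $x(i)$ and $\sum_ac_ax_a$ can be preserved by a nonnegative vector with at most $M+1$ nonzero entries. ■

## Appendix C: Proof of Theorem 2

Write $V=Kp^24^D/D^3$, so that $\kappa Kb=3V$. Below, $C_\nu$ denotes finite constants that depend on the instance but not on $j$ or $n$. The epochs are independent. Within an epoch we condition on Step 1, which fixes the batch in Step 2.

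The spanner plays ensure that $N_i\ge32b\lambda/\hat\Delta$. By Lemma 8, $|\xi_t(a)|\le1/2$ always holds. By (1), $\sum_i\hat\theta_i\le Kb$, and hence
$$\sum_ax_a\hat\Delta_a^2\le1536V\lambda.\tag{6}$$
A test is run only if $\hat\Delta\ge1/j$, so Steps 1 and 2 always take at most $C_\nu j^22^j$ slots.

*Wrong acceptance.* Suppose that $\hat a\ne a^*$. We use the inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$, as in [19]. By independence of the slots,
$$\mathbb E\exp\sum_t\big(\xi_t(a^*)-\xi_t(a^*)^2\big)\le\exp\sum_t\mathbb E\xi_t(a^*)\le1.$$
The test therefore accepts with probability at most $e^{-2\lambda}$. The expected regret of Step 3 is at most $p\lceil e^\lambda\rceil e^{-2\lambda}\le p$.

*Correct acceptance.* Call Step 1 *accurate* if
$$\hat a=a^*,\qquad \hat\theta_i\ge\theta_i/2\ \text{ for all }i,\qquad \Delta_a/2\le\hat\Delta_a\le2\Delta_a\ \text{ for all }a\ne a^*.$$
By Hoeffding's inequality, this fails with probability at most $C_\nu e^{-j^2/C_\nu}$. If it holds and $j\ge2/\Delta$, the test is run.

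When Step 1 is accurate and the test is run, Lemma 8 and (4) give, for every $a$,
$$\sum_t\mathbb EX_t(a)^2\le2\kappa\sum_{i\in\mathcal M_a}\frac{\hat\theta_i}{N_i}\le\frac{\hat\Delta_a^2}{256\lambda}.$$
Since $\hat\Delta_{\hat a}\le\hat\Delta_a$, every $a\ne\hat a$ then satisfies
$$\sum_t\mathbb E\xi_t(a)^2\le\lambda,\qquad \sum_t\mathbb E\xi_t(a)=\frac{8\lambda\Delta_a}{\hat\Delta_a}\ge4\lambda.$$
Each test statistic thus has mean at least $3\lambda$. By (6) and $\hat\Delta\ge\Delta/2$, it is a sum of at most $C_\nu\lambda$ independent terms in $[-3/4,1/4]$. Hoeffding's inequality and a union bound over arms show that the test rejects with probability at most $C_\nu e^{-\lambda/C_\nu}$.

Consequently, the probability $\pi_j$ that epoch $j$ has no exploitation step satisfies
$$\pi_j\le C_\nu e^{-j^2/C_\nu}.\tag{7}$$

*Cost of an epoch.* If Step 1 is accurate, (6) bounds the regret of Step 2 by
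$$\frac4\Delta\cdot1536V\lambda+\frac{64Kpb\lambda}\Delta+p(M+K+1)\le\frac{6336V\lambda}\Delta+p(M+K+1),$$
where we used $p\le\kappa$. Inaccurate estimates add at most $C_\nu j^22^je^{-j^2/C_\nu}$ in expectation, and Step 1 costs at most $Kpj^2$. The expected sampling regret $\rho_j$ of the whole epoch is therefore finite for all $j$, and
$$\rho_j\le7000\,V2^j/\Delta$$
for all but finitely many $j$.

*Summation.* Let $J=\lceil\log_2\log n\rceil$, so that $2^J\le2\log n$. An epoch $j>J$ can start by slot $n$ only if epoch $j-1$ had no exploitation step, since that step alone lasts at least $n$ slots. By independence and (7),
$$R_n\le\sum_{j\le J}\rho_j+\sum_{j>J}\pi_{j-1}\rho_j\le\frac{28000\,V\log n}\Delta+C_\nu.$$
Likewise, the expected number of epochs started by slot $n$ is at most $J+C_\nu$. Each epoch consists of at most $K+(M+1)+K+1$ runs of a single arm. This gives the switching bound. ■
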